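# Limits of the Independence Approximation for First Extinction in Resampling Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benati, Londei, Lanzieri and Loreto approximate multinomial resampling with $M$ states and $N$ samples by independent diffusions, so that the probability of no extinction becomes a single product. We determine how accurate any formula of this kind can be, in the worst case over times and initial distributions. For large $M$, $N\ge 2M\ln M$ and $k\le M^{1/10}$, the best sum of $k$ products of arbitrary single-state factors has error $(\Theta(k\ln M/M))^k$. For one product we obtain the exact constants as $M\to\infty$. The published law has error asymptotic to $0.1030\ldots\times\ln M/M$, even if $N\to\infty$ first. When $N/(M\ln M)\to\infty$, the best possible constant is $0.0723\ldots$, and a random environment acting on all states by the same rule cannot lower it.

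---

Repeated sampling from a finite population removes rare types. This mechanism underlies genetic drift [1] and contributes to the collapse of models trained on their own output [2,3]. Its first irreversible effect is the loss of a single state. In the diffusion limit, exact series for the time of this loss are classical [4–6], but they involve all $2^M$ subsets of the states.

Benati *et al.* [7] avoid that cost by letting the states evolve independently. They prove that the resulting mean equals the exact diffusion mean, and they support the full distribution by simulation. This leaves open how large the error in the distribution is, and whether a better model of the single states could remove it. We answer both questions for large $M$. We prove a lower bound against every choice of single-state factors, extend it to sums of products, and construct formulas that match it.

To fix notation, let $p=p(0)$ be a distribution with $M$ positive entries, and let $p(t+1)$ be the empirical distribution of $N\ge2$ independent draws from $p(t)$. Let $\tau_{\min}$ be the first step at which an entry vanishes, and write $S_t(p)=P(\tau_{\min}>t)$ for integers $t\ge1$. The law of Ref. [7] is

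$$
S_t(p)\approx G_p(2N/t),\qquad G_p(z)=\prod_{i=1}^M\bigl(1-e^{-p_iz}\bigr). \tag{1}
$$

We call a *law of order $k$* any function

$$
F(p)=\sum_{a=1}^k\prod_{i=1}^M f_{a,i}(p_i). \tag{2}
$$

The factors are arbitrary complex-valued functions and may depend on $M$, $N$ and $t$. Every model of independent states, each started from its own $p_i$, gives a law of order one. The smallest error available at order $k$ is

$$
\mathcal E_k(M,N)=\sup_{t\ge1}\ \inf_F\ \sup_p\ |S_t(p)-F(p)|. \tag{3}
$$

**Theorem 1.** *There are absolute constants $c,C,M_0>0$ such that, for $M\ge M_0$, $N\ge2M\ln M$ and $1\le k\le M^{1/10}$,*

$$
\boxed{\Bigl(\frac{c\,k\ln M}{M}\Bigr)^k\le\mathcal E_k(M,N)\le\Bigl(\frac{C\,k\ln M}{M}\Bigr)^k} \tag{4}
$$

*The upper bound holds for every $N\ge 2$. It is achieved by a law $\sum_{a\le k}w_aG_p(z_a)$ whose complex weights and nodes do not depend on $p$. The lower bound holds for the larger class of all functions*

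$$
F(p)=\sum_{a=1}^kX_a(p_1,\dots,p_{\lfloor M/2\rfloor})\,Y_a(p_{\lfloor M/2\rfloor+1},\dots,p_M). \tag{5}
$$

By the last statement, assuming independence between just two halves of the system already causes an error of the same order as assuming it between all states.

**Scaling in the accuracy.** For large $M$, both sides of Eq. (4) lie between $M^{-k}$ and $M^{-4k/5}$. Suppose that $N\ge2M\ln M$ and $\exp(-M^{1/10})\le\delta\le1/M$. Then the number of products necessary and sufficient for error $\delta$ is $\Theta(\ln(1/\delta)/\ln M)$.

**Origin of the error.** Let $A_t$ count the draws of the first step that have descendants at step $t$. All states survive exactly when these $A_t$ independent draws contain every state [5]. If $A_t$ were Poisson with mean $z$, this would have probability $G_p(z)$. For $1\ll t\ll N$, the mean of $A_t$ is indeed close to $2N/t$, but its variance is only a third of the Poisson value [8]. Put

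$$
x_t=\mathbb E A_t,\qquad \sigma_t^2=x_t-\operatorname{Var}A_t .
$$

These numbers depend only on $N$ and $t$. The missing variance $\sigma_t^2$ can be accounted for by an imaginary shift of the argument. Uniformly in $p$, $N$ and $t$ with $x_t\ge\frac12M\ln M$, we prove

$$
\boxed{S_t(p)=\operatorname{Re}\prod_{i=1}^M\Bigl(1-e^{-p_i(x_t+\mathrm i\sigma_t)}\Bigr)+O\Bigl(\frac{\ln^2M}{M^2}\Bigr)} \tag{6}
$$

For smaller $x_t$ and large $M$, the survival probability is at most $e^{-\sqrt M/2}$. Equation (6) is a law of order two, so Theorem 1 shows that its error has the optimal order.

**A single product.** At order one we can say exactly how much room Eq. (1) leaves. To discard the effects of finite sample size, we measure its error by

$$
D_M=\sup_p\ \limsup_{N\to\infty}\ \sup_{t\ge1}\ |S_t(p)-G_p(2N/t)| .
$$

Define

$$
\kappa_0=\max_{s\ge0}|s^2-s|e^{-s}=0.3090\ldots,\qquad
\kappa_*=\min_{a,b\in\mathbb R}\ \max_{s\ge0}|s^2-bs+a|e^{-s}=0.2169\ldots
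$$

**Theorem 2.** *As $M\to\infty$, with $N/(M\ln M)\to\infty$ in the second relation,*

$$
\boxed{D_M\sim\frac{\kappa_0}{3}\,\frac{\ln M}{M},\qquad \mathcal E_1(M,N)\sim\frac{\kappa_*}{3}\,\frac{\ln M}{M}} \tag{7}
$$

*The second relation is unchanged if the infimum in Eq. (3) is taken over all mixtures*

$$
F(p)=\int\prod_{i=1}^Mf_\omega(p_i)\,\pi(d\omega), \tag{8}
$$

*where $f_\omega\ge0$ and $\pi$ is a probability measure.*

The class (8) contains every model in which the states follow a common rule and are independent given a shared environment, such as a random clock or a fluctuating sample size. Since $\kappa_*/\kappa_0>0.70$, none of these models removes more than 30% of the leading worst-case error of Eq. (1).

**Earlier methods.** The rate $\ln M/M$ is familiar from the Gumbel limit for the coupon collector with equal probabilities [9]. We know of no earlier error bound for Eq. (1) that is uniform in $p$, and of no lower bound against other choices of the factors.

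Several of our tools have precedents. Real-rootedness for the continuous-time lineage count appears in Ref. [10]. Our expansion follows Poisson–Charlier approximation [11] and analytic depoissonization [12], and the nodes $z_a$ come from Gauss quadrature in matrix form [13]. Moment matching and rank bounds have been paired in the approximation theory of Gaussian mixtures [14]. Negative correlation as an obstruction to mixtures goes back to finite de Finetti theorems [15].

In summary, the product law of Ref. [7] is asymptotically correct for all initial distributions, and its worst-case error is within a factor $1.43$ of the best possible for independent states. That error does not come from discrete sampling, since it persists as $N\to\infty$. Our lower bounds concern formulas of the forms (2), (5) and (8), not general algorithms. They apply to pure resampling at large $M$, and we have not optimized $M_0$ or the exponent $1/10$.

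---

# Supplementary Information

Throughout, $\ell=\ln M$ and $\varepsilon=\ell/M$, and $M$ exceeds a sufficiently large absolute constant. The constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ are absolute. We write $S,G,x,\sigma$ for $S_t(p),G_p,x_t,\sigma_t$, and $\|\cdot\|$ for the operator norm.

## S1. Analytical Derivation of the Survival Probability

### A. Connection to the number of ancestors

Realize each draw after the first step as a copy of a uniformly chosen draw of the previous step. The copying is independent of the values drawn at the first step. Hence the support of $p(t)$ is the set of values of $A_t$ independent draws from $p$. With $p_U=\sum_{i\in U}p_i$, inclusion–exclusion gives

$$
S=\sum_{U\subseteq[M]}(-1)^{|U|}\,\mathbb E(1-p_U)^{A_t}. \tag{S1}
$$

Here $A_1=N$. In distribution, $A_{t+1}$ is the number of occupied boxes when $A_t$ balls are thrown uniformly into $N$ boxes.

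**Lemma S1.** *The variable $A_t$ is distributed as a sum of independent Bernoulli variables. Their means $\theta_l$ satisfy $x=\sum_l\theta_l$ and $\sigma^2=\sum_l\theta_l^2\le x$, and one of them equals $1$.*

*Proof.* It suffices to show that all zeros of $f_t(y)=\mathbb E y^{A_t}$ lie in $(-\infty,0]$. The last assertion then follows from $f_t(0)=0$.

The claim holds for $f_1=y^N$. The value $f_t(y)$ is the probability that a set of initial mass $y$ carries all the mass at step $t$. Conditioning on the first step gives

$$
f_{t+1}(y)=\sum_n\binom Nn f_t\Bigl(\frac nN\Bigr)y^n(1-y)^{N-n}
=(1-y)^N\Bigl[f_t\Bigl(\frac{w\,\partial_w}{N}\Bigr)(1+w)^N\Bigr]_{w=y/(1-y)} .
$$

By induction, the operator is a positive multiple of a product of operators $w\partial_w+a$ with $a\ge0$. If a polynomial $q$ of degree $N$ has zeros $w_j\in[-1,0]$, then

$$
\frac{(w\partial_w+a)q}{wq}=\frac aw+\sum_j\frac1{w-w_j}.
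$$

The right side does not vanish outside $[-1,0]$. Each operator therefore preserves the degree and keeps the zeros in $[-1,0]$. Such $w$ correspond to $y\le0$, and $f_{t+1}(1)=1$. ∎

### B. Mean and variance

**Lemma S2.** *We have $1/x_{t+1}\le1/x_t+1/N$. In particular, $x_t\ge N/t$ and $x_{t+1}\ge x_t/2$. Moreover,*

$$
\frac{2N}t\Bigl(1-\frac{C\ln 2t}{t}-\frac CN\Bigr)\le x_t\le\frac{2N}t+1, \tag{S2}
$$

*and, if $x_t\ge2$,*

$$
-\frac C{x_t}\le\frac{\sigma_t^2}{x_t}-\frac23\le\frac C{x_t}+\frac{C\ln2t}t. \tag{S3}
$$

*Proof.* With the $\theta_l$ of step $t$, put $q=\prod_l(1-\theta_l/N)$ and $q_2=\prod_l(1-2\theta_l/N)$. These are the probabilities that one given box, or two given boxes, stay empty. Therefore

$$
x_{t+1}=N(1-q),\qquad \sigma_{t+1}^2=N(1-q)^2+N(N-1)(q^2-q_2). \tag{S4}
$$

We use the inequalities $\frac1a+\frac12\le(1-e^{-a})^{-1}\le\frac1a+\frac12+\frac a{12}$ for $a>0$. From $q\le e^{-x_t/N}$ we obtain

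$$
\frac1{x_{t+1}}\le\frac1{x_t}+\frac1{2N}+\frac{x_t}{12N^2}. \tag{S5}
$$

As $x_t\le N$, this gives the first assertion.

Let $y_t=(x_t-1)/(N-1)$. Since one $\theta_l$ equals $1$, we have $q\ge(1-1/N)e^{-y_t}$, and so $y_{t+1}\le1-e^{-y_t}$. Thus $1/y_t\ge(t+1)/2$, which gives the upper bound in (S2). Inserting that bound in (S5) and summing gives the lower bound.

For the variance, put $u=1-q$. Since $\sigma_t^2\le N$,

$$
1-\frac{q_2}{q^2}=1-\prod_l\Bigl(1-\frac{\theta_l^2}{(N-\theta_l)^2}\Bigr)=\frac{\sigma_t^2}{N^2}\bigl(1+O(1/N)\bigr).
$$

Also $x_t/N=-\ln(1-u)\,(1+O(1/N))$. Hence (S4) shows that $d_t=\sigma_t^2/x_t-\frac23$ satisfies

$$
d_{t+1}=\chi(u)\,d_t+\tfrac23\bigl(\chi(u)-1+\tfrac32u\bigr)+O(1/N),
$$

where

$$
\chi(u)=-\frac{(1-u)^2\ln(1-u)}u=1-\frac32u+\sum_{j\ge2}\frac{2u^j}{j(j^2-1)} .
$$

The last sum lies in $[0,u^2/2]$, and $0\le\chi(u)\le1-u$. As $d_1=1/3$, we get $d_t\ge-Ct/N$.

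The bounds $\frac1{t+1}\le u\le\frac2{t+1}+\frac1N$ give $(t+1)|d_{t+1}|\le t|d_t|+C/t+Ct/N$. Hence $|d_t|\le C\ln(2t)/t+Ct/N$. Finally, $t/N\le4/x_t$ when $x_t\ge2$, by (S2). ∎

### C. Expansion around the product law

Define

$$
\psi(u)=\prod_l\Bigl(1+\frac{\theta_lu}\sigma\Bigr)e^{-\theta_lu/\sigma}=\sum_{j\ge0}\mu_j\frac{u^j}{j!},
\qquad G(x+\sigma z)=\sum_{j\ge0}g_jz^j .
$$

Let $\psi_m$ be the Taylor polynomial of $\psi$ of degree less than $m$. Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$, we have $|\psi(u)|\le e^{|u|^2/2}$. Cauchy's estimate gives, for every $L>0$,

$$
\frac{|\mu_j|}{j!}\le e^{L/2}L^{-j/2},\qquad\text{and hence}\qquad |\mu_j|\le(ej)^{j/2}. \tag{S6}
$$

Since $\sum_l\theta_l^3\le\sigma^2$, for $|u|\le\sigma/2$ we also have

$$
\log\psi(u)=-\frac{u^2}2+O\Bigl(\frac{|u|^3}\sigma\Bigr),\qquad
\frac{\psi'(u)}{\psi(u)}=-u+O\Bigl(\frac{|u|^2}\sigma\Bigr). \tag{S7}
$$

Put $y_i=xp_i$ and $\lambda=\sum_ie^{-y_i}$. Note that $G(x)\le e^{-\lambda}$, and that $\lambda\ge Me^{-x/M}$ by convexity.

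**Lemma S3.**

1. *For any real $x>0$ and complex $|w|\le x/(3\ell)$, we have $|G(x+w)|\le5e^{-\lambda/2}$.*
2. *If $x_t<M\ell/2$, then $S\le e^{-\sqrt M/2}$. Otherwise $S\le e^{1-\lambda}$.*
3. *If $x_t\ge M\ell/2$ and $1\le m\le M^{1/4}$, then*

$$
|g_j|\le5e^{-\lambda/2}(5\sqrt\varepsilon)^j\quad(j\ge0),\qquad
\Bigl|S-\sum_{j<m}\mu_jg_j\Bigr|\le11\,(70m\varepsilon)^{m/2}. \tag{S8}
$$

*Proof.* (1) The $i$th factor has modulus at most $1-e^{-y_i}+e^{-y_i}(e^{y_i/(3\ell)}-1)$. Treating $y_i\le\ell$ and $y_i>\ell$ separately bounds this by $1-\frac12e^{-y_i}+e^{1/3}/M$. Now multiply over $i$.

(2) By Lemma S1, we may throw independent balls, with ball $l$ landing in box $i$ with probability $\theta_lp_i$ and otherwise in a spare box. For independent balls with arbitrary distributions, the occupation numbers are negatively associated [16]. In particular, the probability that given boxes are all occupied is at most the product of the individual probabilities. Together with Jensen's inequality, this gives

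$$
S\le\exp\Bigl(-\sum_i(1-p_i)^x\Bigr).
$$

If $x<M\ell/2$, the sum is at least $M(1-1/M)^x\ge\sqrt M/2$. Otherwise use $(1-p_i)^x\ge e^{-y_i}(1-xp_i^2)\ge e^{-y_i}-1/x$ and $x\ge M$.

(3) The bound on $g_j$ follows from part 1 and Cauchy's estimate, because $x/(3\ell\sigma)\ge1/(5\sqrt\varepsilon)$. Hence

$$
|\mu_jg_j|\le5e^{-\lambda/2}(70j\varepsilon)^{j/2}.
$$

Put $L=\lfloor M^{2/3}\rfloor$. For $j<L$, each of these bounds is at most half the preceding one. The terms with $m\le j<L$ therefore sum to at most $10(70m\varepsilon)^{m/2}$. Since $m\le M^{1/4}$, it remains to show that

$$
R:=S-\sum_{j<L}\mu_jg_j=O(e^{-\sqrt M/2}).
$$

For $\lambda>\sqrt M$, this follows from part 2 and the bound on the terms. Suppose that $\lambda\le\sqrt M$. By (S1) and Lemma S1,

$$
R=\sum_U(-1)^{|U|}e^{-xp_U}(\psi-\psi_L)(-\sigma p_U).
$$

For $0\le s\le\sigma$ we have

$$
|(\psi-\psi_L)(-s)|\le3(4es^2/L)^{L/2}.
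$$

Indeed, for $s\le\sqrt L/2$ we sum the tail using (S6). For larger $s$ we use $0\le\psi(-s)\le1$ and bound $\psi_L$ termwise by (S6).

Next, $p_U^L\le(L\ell/x)^Le^{xp_U/\ell}$ and $\sigma^2\ell^2/x^2\le2\varepsilon$. Also $e^{-(1-1/\ell)y}\le e\,(e^{-y}+1/M)$ for $y\ge0$. Therefore

$$
|R|\le3(8eL\varepsilon)^{L/2}\prod_i\bigl(1+e^{-(1-1/\ell)y_i}\bigr)
\le3(8eL\varepsilon)^{L/2}e^{e(\lambda+1)}\le e^{-\sqrt M}.\qquad∎
$$

When $x\ge M\ell/2$, Eq. (S3) gives $\sigma^2\ge x/2$, and so $1/\sigma\le\sqrt\varepsilon$. The first coefficients are $\mu_0=1$, $\mu_1=0$, $\mu_2=-1$ and $\mu_3=2\sum_l\theta_l^3/\sigma^3\le2\sqrt\varepsilon$. Taking $m=4$ in (S8) yields

$$
S=g_0-g_2+O(\varepsilon^2)=G(x)-\tfrac12\sigma^2G''(x)+O(\varepsilon^2). \tag{S9}
$$

By (S8), also $\operatorname{Re}G(x+\mathrm i\sigma)=g_0-g_2+O(\varepsilon^2)$. This proves Eq. (6).

## S2. Error of Laws of Order $k$

This section proves Theorem 1. We assume $1\le k\le M^{1/10}$ throughout.

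### A. A nearly Gaussian kernel

Both bounds use the same estimate. Let $K(u,v)$ be analytic near the polydisc $|u|,|v|\le\sqrt{k+1}$, and let $0\le h\le1/(4k^2)$. Define a matrix $[K]_h$, indexed by $0\le i,j\le k$, with entries

$$
\frac{\sqrt{i!\,j!}}{(2\pi\mathrm i)^2}\oint_{|u|=\sqrt{i+1}}\oint_{|v|=\sqrt{j+1}}
\frac{K(u,v)\,dv\,du}{\prod_{a=0}^i(u-ah)\prod_{b=0}^j(v-bh)} .
$$

For $h=0$, this entry is $\sqrt{i!j!}$ times the coefficient of $u^iv^j$. For $h>0$, the residue theorem gives

$$
[K]_h=B\,\bigl(K(ah,bh)\bigr)_{a,b=0}^k\,B^{\mathsf T},\qquad
B_{ia}=\frac{(-1)^{i-a}\binom ia}{\sqrt{i!}\,h^i}. \tag{S10}
$$

**Lemma S4.** *If $|K(u,v)|\le\gamma e^{|uv|}$ on the polydisc, then $\|[K]_h\|\le Ck^{3/2}\gamma$. Moreover,*

$$
\bigl\|[e^{-uv}]_h-\operatorname{diag}((-1)^i)\bigr\|\le Ck^{7/2}h .
$$

*Proof.* On the contours, $\prod_{a\le i}(u-ah)^{-1}=u^{-i-1}(1+O(k^2h))$ and $e^{|uv|}\le e^{(i+1)/2}e^{(j+1)/2}$. Stirling's bound gives

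$$
\sqrt{i!}\;e^{(i+1)/2}(i+1)^{-i/2}\le\bigl(e\sqrt{i+1}\bigr)^{1/2}.
$$

So each entry of $[K]_h$ is $O(\sqrt k\,\gamma)$, and each entry of $[e^{-uv}]_h-[e^{-uv}]_0$ is $O(k^{5/2}h)$. The norm is at most $k+1$ times the largest entry, and $[e^{-uv}]_0=\operatorname{diag}((-1)^i)$. ∎

### B. Upper bound

If $x<M\ell/2$, take $F=0$ and apply Lemma S3(2). Assume from now on that $x\ge M\ell/2$.

Let $\Lambda$ be the linear functional on polynomials with $\Lambda[z^j]=\mu_j$. Define polynomials $P_i$ of degree $i$ by

$$
\frac{e^{uz}}{\psi(u)}=\sum_iP_i(z)\frac{u^i}{\sqrt{i!}} .
$$

Then $P_0=1$ and $\Lambda[P_i]=\delta_{i0}$. The $k\times k$ matrices $H_{ij}=\Lambda[P_iP_j]$ and $H'_{ij}=\Lambda[zP_iP_j]$, with $0\le i,j<k$, are the leading blocks of $[K]_0$ for the two kernels

$$
\frac{\psi(u+v)}{\psi(u)\psi(v)}=e^{-uv}\bigl(1+O(k^{3/2}/\sigma)\bigr),\qquad
\frac{\psi'(u+v)}{\psi(u)\psi(v)}=e^{-uv}\bigl(-(u+v)+O(k^2/\sigma)\bigr).
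$$

These estimates follow from (S7).

The matrix $[(u+v)e^{-uv}]_0$ has only two nonzero diagonals, with entries of modulus at most $\sqrt k$. Since $k^{7/2}/\sigma\to0$, Lemma S4 gives $\|H^{-1}\|\le2$ and $\|H'\|\le3\sqrt k$. Thus $T=H^{-1}H'$ satisfies $\|T\|\le6\sqrt k$.

View $T$ as an operator on polynomials of degree less than $k$, written in the basis $P_i$. For such polynomials,

$$
\Lambda[Q\cdot TP]=\Lambda[zQP].
$$

So $T$ is symmetric for the nondegenerate form $\Lambda[QP]$, and $TP=zP$ when $\deg P\le k-2$. For $0\le a,b<k$ it follows that

$$
(T^{a+b+1})_{00}=\Lambda[T^{a+b+1}1]=\Lambda[z^a\cdot Tz^b]=\mu_{a+b+1}.
$$

Hence $(T^j)_{00}=\mu_j$ for all $j<2k$. Now set

$$
F(p)=\Bigl[\prod_{i=1}^M\bigl(I-e^{-p_i(xI+\sigma T)}\bigr)\Bigr]_{00}=\sum_{j\ge0}g_j(T^j)_{00}.
$$

Equation (S8) with $m=2k$ gives

$$
|S-F|\le11(140k\varepsilon)^k+5\sum_{j\ge2k}\bigl(30\sqrt{k\varepsilon}\bigr)^j\le(Ck\varepsilon)^k .
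$$

The function $F$ is jointly continuous in $T$ and $p$, with $p$ in the closed simplex. We may therefore perturb $T$ into a diagonalizable matrix while changing $F$ uniformly by at most $\varepsilon^k$. Diagonalizing gives $F=\sum_{a\le k}w_aG_p(z_a)$, as required. ∎

### C. Lower bound

We construct $(k+1)^2$ initial distributions whose survival probabilities form a matrix far from every matrix of rank $k$.

*The distributions.* Let $t$ be the last step with $x_t\ge2M\ell$. It exists because $x_1=N\ge2M\ell$ and (S2) holds. By Lemma S2,

$$
2M\ell\le x\le4M\ell,\qquad x/2\le\sigma^2\le x.
$$

Put $n=\lfloor M/(4k)\rfloor$ and $\alpha=(\ln n)/x$, so that $1/(8M)\le\alpha\le1/(2M)$.

In each of the two halves in Eq. (5), choose $k$ disjoint blocks of $n$ pairs of states. Start from the flat distribution. To *activate* a pair, change its masses to $(\alpha,2/M-\alpha)$, which preserves the total mass. For $0\le a,b\le k$, let $p^{ab}$ have the first $a$ blocks on the left and the first $b$ blocks on the right activated. For any $F$ of the form (5), the matrix $(F(p^{ab}))_{a,b}$ has rank at most $k$.

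On this family, $G_{p^{ab}}=G_0\,r^{a+b}$, where

$$
G_0(z)=(1-e^{-z/M})^M,\qquad
r(z)=\Bigl[\frac{(1-e^{-\alpha z})(1-e^{-(2/M-\alpha)z})}{(1-e^{-z/M})^2}\Bigr]^n .
$$

For $|z-x|\le M$ we have

$$
\log G_0(z)=O(1/M),\qquad \log r(z)=-e^{-\alpha(z-x)}+O(1/n).
$$

Hence $r(x)\ge1/3$, and Cauchy's estimate gives

$$
h:=\sigma(\log r)'(x)=\sigma\alpha\bigl(1+O(1/n)\bigr)\asymp\sqrt\varepsilon .
$$

*Interpolation in the number of blocks.* For $|z|\le M/\sigma\asymp1/h$, put

$$
w(z)=\frac1h\log\frac{r(x+\sigma z)}{r(x)}-z,\qquad
W_u(z)=\frac{G_0(x+\sigma z)}{G_0(x)}\,e^{uw(z)}=\sum_jW_{u,j}z^j .
$$

With $u=(a+b)h$, we then have

$$
G_{p^{ab}}(x+\sigma z)=G_0(x)\,r(x)^{a+b}\,e^{uz}W_u(z).
$$

Apply (S8) with $m=J:=\lfloor M^{1/4}\rfloor$. This gives

$$
\bigl|S_t(p^{ab})-G_0(x)\,r(x)^{a+b}\,\Phi((a+b)h)\bigr|\le e^{-J},\qquad
\Phi(u):=\sum_{j<J}W_{u,j}\,\psi_J^{(j)}(u). \tag{S11}
$$

The function $\Phi$ is a polynomial in $u$. We claim that

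$$
\Phi(u)=e^{-u^2/2}\bigl(1+O(k^{3/4}\varepsilon^{1/4})\bigr)\qquad\text{for complex }|u|\le2\sqrt{k+1}. \tag{S12}
$$

To prove this, note that $w$ is $O(1/h)$ on its disc and has a double zero at the origin. By Schwarz's lemma, $|w(z)|\le Ch|z|^2$. So $W_u=O(1)$ on $|z|\le\rho:=k^{-1/4}h^{-1/2}$. It follows that $W_{u,0}=1$ and $|W_{u,j}|\le C\rho^{-j}$.

For $|\zeta|\le\sqrt J/10$, Eq. (S6) gives $|\psi(\zeta)-\psi_J(\zeta)|\le e^{-J}$. Together with (S7), this yields

$$
\psi_J(\zeta)=e^{-\zeta^2/2}\bigl(1+O(|\zeta|^3/\sigma+e^{-J/2})\bigr). \tag{S13}
$$

The relative error tends to zero because $J^{3/2}/\sigma\to0$. This handles the term $j=0$ of $\Phi$.

For $1\le j<J$, take the circle of radius $\frac1{20}\sqrt{j/k}$ around $u$. It lies in the range of (S13), and on it $|\psi_J|\le2e^j|e^{-u^2/2}|$. Cauchy's estimate gives

$$
|\psi_J^{(j)}(u)|\le\bigl(C\sqrt{kj}\bigr)^j\,|e^{-u^2/2}| .
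$$

Relative to $e^{-u^2/2}$, the remaining terms of $\Phi$ are therefore bounded by $C\sum_{1\le j<J}(C\sqrt{kj}/\rho)^j$. Since $\sqrt{kJ}/\rho=O(M^{-1/20}\ell^{1/4})$, this sum is at most twice its first term. That term is $O(\sqrt k/\rho)=O(k^{3/4}\varepsilon^{1/4})$, which proves (S12).

*The rank argument.* By (S12), the kernel $K(u,v)=e^{(u^2+v^2)/2}\,\Phi(u+v)$ satisfies

$$
K(u,v)=e^{-uv}\bigl(1+O(k^{3/4}\varepsilon^{1/4})\bigr)
$$

on the polydisc. Both $k^{9/4}\varepsilon^{1/4}$ and $k^{7/2}h$ tend to zero. By Lemma S4, all singular values of $[K]_h$ are at least $1/2$.

Let $F$ have the form (5), with error at most $\Delta$, and put

$$
\widetilde F_{ab}=\frac{e^{(a^2+b^2)h^2/2}}{G_0(x)\,r(x)^{a+b}}\,F(p^{ab}).
$$

This only rescales rows and columns, so the $(k+1)\times(k+1)$ matrix $B\widetilde FB^{\mathsf T}$ is singular. By (S11),

$$
|\widetilde F_{ab}-K(ah,bh)|\le2\cdot9^k(\Delta+e^{-J}).
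$$

Row $i$ of $B$ has absolute sum $2^i/(\sqrt{i!}\,h^i)\le2^k/(\sqrt{k!}\,h^k)$. By (S10),

$$
\frac12\le\bigl\|[K]_h-B\widetilde FB^{\mathsf T}\bigr\|\le\frac{2(k+1)\,36^k}{k!\,h^{2k}}\,(\Delta+e^{-J}).
$$

Hence $\Delta+e^{-J}\ge(ck\varepsilon)^k$. The term $e^{-J}$ is negligible because $k\ell=o(J)$. This completes the proof of Theorem 1. ∎

## S3. Sharp Constants for a Single Product

This section proves Theorem 2. Here $o(\cdot)$ refers to $M\to\infty$ and $N/(M\ell)\to\infty$, uniformly in $p$ and $t$.

### A. The leading correction

Put

$$
\beta_i=\min(1,y_i/\ell),\qquad \lambda_j=\sum_i\beta_i^je^{-y_i}\quad(j=1,2),\qquad \eta=\frac{\sigma^2\ell^2}{2x^2}.
$$

Then $\lambda_1^2/\lambda\le\lambda_2\le\lambda_1\le\lambda$. With $\tilde y_i=y_i/(1-e^{-y_i})$, differentiation gives

$$
\frac{x^2G''(x)}{G(x)}=\Bigl(\sum_i\tilde y_ie^{-y_i}\Bigr)^2-\sum_i\tilde y_i^2e^{-y_i}.
$$

We have $0\le\tilde y_i-\ell\beta_i\le1+(y_i-\ell)_+$, and $(y-\ell)_+^je^{-y}\le1/M$ for $j=1,2$. The right side is therefore

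$$
\ell^2(\lambda_1^2-\lambda_2)+O\bigl(\ell(1+\lambda)^2\bigr).
$$

For $x\ge M\ell/2$ we have $\eta\le\varepsilon$. Since $G(x)\le e^{-\lambda}$, Eq. (S9) becomes

$$
S=G(x)\bigl[1-\eta(\lambda_1^2-\lambda_2)\bigr]+O(1/M). \tag{S14}
$$

If $x<M(\ell-\ln\ell)$, then $\lambda\ge\ell$. By Lemma S3(2), both $S$ and $G(x)$ are then $O(1/M)=o(\varepsilon)$, so these times can be ignored. At all other times,

$$
\eta\le\bigl(\tfrac13+o(1)\bigr)\varepsilon,\qquad\text{and}\qquad \eta\sim\varepsilon/3\ \text{ if }x\sim M\ell. \tag{S15}
$$

Indeed, if $x\le2M\ell$, then $t\ge N/x\to\infty$ and (S3) gives $\sigma^2\sim2x/3$. If $x>2M\ell$, then $\eta\le\varepsilon/4$.

### B. Error of the published law

We first replace $2N/t$ by $x_t$. Fix $p$ and $\delta>0$.

For $t\le\delta N$, both arguments are at least $1/\delta$, so the two values of $G$ differ by at most $1-G(1/\delta)$. For $t>\delta N$ and large $N$, Eq. (S2) gives $|x_t-2N/t|\le1$. Such a shift changes $G$ by $O(1/M)$. This is because $G'(z)\le30/M$ for $z\ge M\ell/2$ by Lemma S3(1), while $G(z)\le e^{-\sqrt M/2}$ for $0<z\le M\ell/2+1$. Letting $\delta\to0$, we see that the replacement changes $D_M$ by $O(1/M)$.

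The inequalities between $\lambda$, $\lambda_1$ and $\lambda_2$ give

$$
(\lambda_1^2-\lambda_2)e^{-\lambda}\le(\lambda^2-\lambda)_+e^{-\lambda}\le\kappa_0,\qquad
(\lambda_2-\lambda_1^2)e^{-\lambda}\le(\lambda_1-\lambda_1^2)_+e^{-\lambda_1}\le\kappa_0 .
$$

By (S14) and (S15), $D_M\le(\kappa_0/3+o(1))\varepsilon$.

For the converse, take $p$ flat and $s=(3+\sqrt5)/2$, the point at which $\kappa_0$ is attained. For large $N$, Eq. (S2) provides a time with $x_t=M(\ell-\ln s)+O(1)$. At that time $\lambda_1,\lambda_2=s+o(1)$ and $G(x)=e^{-s}+o(1)$. Equations (S14) and (S15) give the matching lower bound. ∎

### C. The best product and random environments

*The extremal polynomial.* Let $\xi=1.1996\ldots$ solve $\xi\tanh\xi=1$. Let $b_*=1.6200\ldots$ be the positive solution of

$$
\frac{b_*^2}4+1-\xi^2=2\sqrt{\xi^2-1}\;e^{-1-b_*/2},
$$

and call the common value $a_*=0.2169\ldots$. Put $Q(s)=s^2-b_*s+a_*$.

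The critical points of $Q(s)e^{-s}$ are $s_1=1+b_*/2-\xi\approx0.61$ and $s_2=1+b_*/2+\xi\approx3.01$. Its values at $s_0=0$, $s_1$ and $s_2$ are $a_*$, $-a_*$ and $a_*$. A nonzero affine function changes sign at most once, so this alternation shows that $\kappa_*=a_*$.

*Upper bound.* For $x<M(\ell-\ln\ell)$, take $F=0$. Otherwise take

$$
F(p)=(1+a_*\eta)\,G(x)\,e^{\eta(\lambda_2-b_*\lambda_1)} .
$$

Since $\lambda_1$ and $\lambda_2$ are sums over states, this equals $\prod_if(p_i)$ for a single function $f\ge0$. It is therefore a law of order one and also belongs to the class (8). Expanding the exponential and using (S14) gives

$$
F-S=\eta\,G(x)\,Q(\lambda_1)+O(1/M).
$$

As $G(x)\le e^{-\lambda_1}$, the error is at most $(\kappa_*/3+o(1))\varepsilon$.

*Lower bound.* Let $t$ be the last step with $x_t\ge M(\ell+\ln\ell)$. Lemma S2 and $N/(M\ell)\to\infty$ imply $x\sim M\ell$.

Form $n=\lfloor M/2\rfloor$ pairs of states, and define $\alpha<1/M$ by $e^{-\alpha x}=4/n$. Starting from the flat distribution, activate any $j$ pairs as in Section S2 C. The survival probability $S(j)$ depends only on $j$. Put $s=4j/n\in[0,4]$.

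The states of mass at least $1/M$ contribute at most $1/\ell$ to $\lambda$. Hence $\lambda_1,\lambda_2=s+o(1)$ and $G(x)=e^{-s}+o(1)$. Moreover, $\ln G(x)$ is exactly affine in $j$. By (S14) and (S15), there is an affine function $V$ such that

$$
\ln S(j)=V(s)-\frac\varepsilon3Q(s)+o(\varepsilon),\qquad S(j)=e^{-s}+o(1). \tag{S16}
$$

Suppose that, along a sequence of pairs $(M,N)$, some admissible $F$ has error at most $\kappa\varepsilon/3$ for a fixed $\kappa<\kappa_*$. We construct a positive log-convex sequence $\bar F(j)$ within this distance of $S(j)$.

- If $F$ has order one, let $\bar F(j)$ be the geometric mean of $|F|$ over all choices of $j$ activated pairs. All these values are nonzero and lie within $\kappa\varepsilon/3$ of $S(j)$. Since $\ln|F|$ is a constant plus a sum over pairs, $\ln\bar F$ is affine.
- If $F$ has the form (8), its value is $\bar F(j)=\int Z_\omega X_\omega^jY_\omega^{n-j}\,\pi(d\omega)$ with $X_\omega,Y_\omega,Z_\omega\ge0$. The Cauchy–Schwarz inequality gives $\bar F(j)^2\le\bar F(j-1)\bar F(j+1)$.

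In either case, (S16) gives

$$
\Bigl|\ln\bar F(j)-V(s)+\frac\varepsilon3Q(s)\Bigr|\le\frac\varepsilon3\bigl(\kappa e^s+o(1)\bigr).
$$

At the grid points nearest to $s_0$, $s_1$ and $s_2$, the convex sequence $\ln\bar F-V$ is therefore negative, positive and negative, in that order. This is impossible, and Theorem 2 follows. ∎
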